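\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{As}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Saving Iterations, Uploads and Bits Simultaneously via\\
Lazily Aggregated Path-Following}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a method by which a server and $M$ workers minimize a sum of
\emph{arbitrary} convex losses in $p$ variables. Each worker \emph{smooths} its
loss in a common, slowly changing metric, and \emph{skips} most uploads of the
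resulting gradient innovations. The method, \textbf{L}azily \textbf{A}ggregated
\textbf{P}ath-following (\textbf{LAP}), takes $\tO(\sqrt p)$ iterations,
$\tO(M+p^{3/2})$ uploads of one quantized vector each, and $\tO(Mp+p^{5/2})$
bits. The accuracy and the condition number enter only through logarithms. When
$M\ge p^{3/2}$, the average worker uploads polylogarithmically many times in the
whole run. For $M$ polynomial in $p$ and small inverse-polynomial error, all
three counts are then optimal up to subpolynomial factors. The main tool is a
smoothing of convex functions whose third derivative obeys a bound that
survives addition, however many functions are added.
\end{abstract}

\section{Introduction}
In distributed learning the data stay with the workers, and a server has to solve
\begin{equation}\label{eq:obj}
\min_{\theta\in\mathbb R^p}~f(\theta):=\sum_{m=1}^M f_m(\theta)
\end{equation}
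where only worker $m$ knows $f_m$. In one \emph{iteration}, the server
broadcasts a message and any subset of the workers replies. One \emph{upload} is
one quantized vector in $\mathbb R^p$. We count iterations, uploads and bits,
and a broadcast is charged once. Local computation is free.

Gradient descent spends $M$ uploads per iteration, and its iteration count is
proportional to the condition number $\kappa$. Sun, Chen, Giannakis and Yang
\cite{laq} asked whether bits and uploads can both be saved without slowing
convergence. Their method LAQ does so while keeping a linear rate. We take up the
strongest form of their question: can \emph{one} method be near-optimal in
iterations, uploads and bits, for general convex losses of any conditioning? We
show that it can when the workers are numerous.

\subsection{Prior art}
\textbf{Quantization and lazy aggregation.} Quantized methods shorten each upload
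\cite{qsgd,magn}, and lazy methods omit some uploads \cite{lag,laq}. Accelerated
variance reduction needs $\tO(M+\sqrt{M\kappa})$ gradients \cite{kat}. All these
bounds are polynomial in $\kappa$. In high dimension, methods obeying a span
condition need order $\sqrt\kappa$ iterations \cite{as}.

\textbf{Methods without a condition number.} Cutting planes take $\tO(p)$
iterations and $\tO(Mp^2)$ bits \cite{tl}. The broadcast bound of Ghadiri et al.\
\cite{ghad} is also $\tO(Mp^2)$ when every loss involves all coordinates. Adding
up one universal barrier per worker gives $\tO(\sqrt{Mp})$ iterations \cite{nn}.
Gaussian smoothing with many parallel queries gives
$\tO(p^{1/3}\varepsilon^{-2/3})$, which is polynomial in the accuracy
$\varepsilon$ \cite{bjlls}.

\textbf{Linear programs.} Lee and Sidford \cite{ls} obtained $\tO(\sqrt p)$
iterations for linear programs with any number of constraints. This yields
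streaming algorithms \cite{liu} and a point-to-point protocol with
$\tO(Mp^{3/2}+p^2)$ bits \cite{ghad}. The technique assigns one weight to each
linear constraint, and a general convex loss has no such list of constraints.

\subsection{Our contributions}
Like LAQ, the server keeps a running aggregate of gradient innovations:
\begin{flalign}\label{eq:lap}
&\textbf{LAP aggregation}\qquad\qquad
\nabla^k=\nabla^{k-1}+\sum_{m\in\mathcal M^k}\frac{G_m^k-G_m^{k-1}}{\pi_m^k}.&
\end{flalign}
Here $G_m^k$ is a smoothed gradient, and worker $m$ joins $\mathcal M^k$ with a
probability $\pi_m^k$ that it computes by itself. Our main result is
Theorem~\ref{thm:main}, summarized in Table~\ref{tab}. It rests on two
ingredients. Theorem~\ref{thm:smooth} lets each worker smooth its own loss so
that the sum can be followed in $\tO(\sqrt p)$ steps, whatever $M$ is.
Lemma~\ref{lem:width} shows that the sampling errors in \eqref{eq:lap} barely
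change the objective, even though they accumulate and later iterates depend on them.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Method & Losses & Iterations & Uploads & Bits\\
\midrule
Cutting planes & convex & $p$ & $Mp$ & $Mp^2$\\
Ghadiri et al.\ \cite{ghad} & linear programs & $\sqrt p$ & -- & $Mp^{3/2}+p^2$\\
\textbf{LAP} & convex & $\sqrt p$ & $M+p^{3/2}$ & $Mp+p^{5/2}$\\
\textbf{LAP}, deterministic & convex & $\sqrt p$ & $Mp$ & $Mp^2$\\
\bottomrule
\end{tabular}
\caption{Costs up to logarithmic factors. The second row is for point-to-point links.}
\label{tab}
\end{table}

\noindent\textbf{Notation.} $\|\cdot\|$ is the Euclidean or operator norm,
$\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, and
$\|v\|_H^2=v^\top Hv$. The matrices $B,B'$ are symmetric, and
$\nabla^3F[v,B]=\tr(B\,\partial_v\nabla^2F)$. The vectors $g,g'$ are independent
standard Gaussians. $\tO$ hides powers of $\log(Mp/\varepsilon)$.

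\section{LAP: Lazily aggregated path-following}
We fix $\varepsilon\in(0,1/2)$ and normalize the problem as follows.

\begin{As}\label{as}
Each $f_m$ is convex, $\nabla f_m$ is $1$-Lipschitz, and $\|\nabla f_m(0)\|\le1$.
The sum $f$ has a minimizer of norm at most $1$.
\end{As}

Other bounds on these quantities only rescale $\varepsilon$. A nonsmooth
Lipschitz loss can first be replaced by a Moreau envelope plus a small ridge
term. Both changes affect only logarithms.

Let $J$ be the least even integer above $C_0\log(Mp/\varepsilon)$. The absolute
constant $C_0$ is so large that $2^{J/10}$ exceeds each fixed polynomial in
$M,p,1/\varepsilon,J$ that occurs below. Set
\begin{gather*}
\mu=\frac{\varepsilon}{4M},\quad \Gamma=31J^3,\quad \lambda=20\Gamma^2J,\quad
\delta=\frac1{1600\lambda\Gamma^4},\quad \alpha=\frac{\delta}{10\Gamma^2},\\
T_0=\big\lceil 800\,\Gamma^2J\sqrt{Jp}/\alpha\big\rceil,\qquad T=3JT_0,\qquad
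\omega=\frac1{T\Gamma^5}.
\end{gather*}
Thus $T$ and $1/\omega$ are $\tO(\sqrt p)$.

\subsection{Multi-scale smoothing}
Let $\mathcal C$ be the class of $C^\infty$ functions with Hessian between
$\mu I$ and $2I$ whose higher derivatives are each bounded. Worker $m$ first
replaces $f_m$ by
\[
h_m(\theta)=\E f_m\big(\theta+\sqrt{\mu/p}\,g\big)+\tfrac\mu2\|\theta\|^2,
\qquad h_m\in\mathcal C .
\]
For an invertible matrix $A$ and $\tau>0$, consider the Moreau envelope
\[
\cE_\tau F(y)=\min_x~F(x)+\tfrac\tau2\|A^{-1}(x-y)\|^2 .
\]
Its conjugate is $F^*+\|A^\top\cdot\|^2/(2\tau)$. So $\cE_\tau$ maps $\mathcal C$
bijectively onto the analogous class with Hessian between
$(I/\mu+AA^\top/\tau)^{-1}$ and $(I/2+AA^\top/\tau)^{-1}$. That class is closed
under Gaussian convolution. We can therefore define $\cS_\tau F\in\mathcal C$ by
\begin{equation}\label{eq:S}
\cE_\tau(\cS_\tau F)(y)=\E\,\cE_\tau F(y+sAg),\qquad s=1/(5J^2).
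\end{equation}
One such step is a form of the conjugate--convolve--conjugate operation behind
Bass martingales \cite{bass}. We apply it at every scale of curvature, in
increasing order:
\[
F_m(\cdot\,;A)=\cS_{\tau_J}\cdots\cS_{\tau_1}h_m,\qquad \tau_j=2^{j+2-J}.
\]
Call $A$ \emph{admissible} if $(\tau_1/\mu)I\preceq A^\top A\preceq 2I$.

\begin{Thm}\label{thm:smooth}
Let $A$ be admissible. Put $\phi(x)=F_m(Ax;A)$, $H=\nabla^2\phi(x)$ and
$\psi_B(x)=\frac{d}{dt}\big|_{t=0}A^\top\nabla F_m(Ax;Ae^{tB})$. For all $x,w,v,B$,
\begin{subequations}
\begin{align}
|\nabla^3\phi(x)[v,B]|&\le 30J^3\,\|v\|_H\,\|H^{1/2}B\|_F,\label{eq:a}\\
|\ip{v}{\psi_B(x)}|&\le\|v\|_H\,\|H^{1/2}B\|_F,\label{eq:b}\\
h_m(Aw)&\ge h_m(Ax)+\ip{\nabla\phi(x)}{w-x}-\tr H.\label{eq:c}
\end{align}
\end{subequations}
\end{Thm}

Inequality \eqref{eq:a} is related to the strong self-concordance of Laddha, Lee
and Vempala \cite{llv}, but it is homogeneous of degree one in $\phi$. By
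Cauchy--Schwarz, \eqref{eq:a} and \eqref{eq:b} pass with the same constants to
all nonnegative combinations and averages. They also allow convex quadratics to
be added. This is why $M$ enters the iteration count only through $J$.

\subsection{Innovation-based aggregation}
All nodes know a point $\theta$, a matrix $A$ and a weight
$\beta\in[2^{-J},2^{J/2}]$. Worker $m$ computes
\[
G_m=\E\nabla F_m(\theta+Ag;A),\qquad H_m=\E\nabla^2F_m(\theta+Ag;A),\qquad
Z_m=\beta A^\top H_mA .
\]
The server holds the aggregate $\nabla$ and a quadratic $\Omega$ with
$\nabla^2\Omega\succeq I$. The \emph{residual} is
\[
W=(r,\,Z-I),\qquad r=A^\top\big(\nabla\Omega(\theta)+\beta\nabla\big),\qquad
Z=A^\top\nabla^2\Omega\,A+\sum_mZ_m .
\]
The equation $W=0$ has the form of the stationarity condition of Gaussian
variational inference \cite{oa}. For a pair $\Delta=(u,B)$, write
$\|\Delta\|^2=\|u\|^2+\|B\|_F^2$ and $\|\Delta\|_\infty=\max\{\|u\|,\|B\|\}$. The
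state is \emph{centered} if $\|W\|_\infty\le1/(10\Gamma^2)$. Since
$A^\top A\preceq Z$, a centered state has $\|A\|^2\le2$. Since
$Z\preceq(\|\nabla^2\Omega\|+2\beta M)A^\top A$, it has an admissible $A$ whenever
\begin{equation}\label{eq:Om}
\|\nabla^2\Omega\|\le 2^{3J/4}.
\end{equation}
We make \eqref{eq:Om} part of the definition of a centered state.

An iteration moves $(\theta,A,\beta)$ along a public path indexed by $t\in[0,1]$.
With $\beta,A$ denoting the final values, worker $m$ forms
\[
\rho_m=\beta A^\top\big(G_m(1)-G_m(0)\big),\qquad
\bar Z_m=\beta A^\top\Big(\int_0^1H_m(t)\,dt\Big)A .
\]
It uploads $\rho_m/\pi_m$ with probability
\begin{equation}\label{eq:rule}
\pi_m=\min\big\{1,\;\rho_m^\top\bar Z_m^{-1}\rho_m/\omega^2+\|\rho_m\|/\omega\big\},
\end{equation}
and the server applies \eqref{eq:lap}. Summing sampled differences is the
estimator of \cite{sarah}. The first term of \eqref{eq:rule} makes its error
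small in every direction.

Curvature is sampled as in spectral sparsification \cite{ss}. The worker writes
$Z_m=\sum_iv_iv_i^\top$ with orthogonal $v_i$. It uploads each
$v_i/\sqrt{\pi_i'}$ independently with probability
$\pi_i'=\min\{1,\Gamma\|v_i\|^2/\delta^2\}$. The server adds the outer products
to $A^\top\nabla^2\Omega A$ and obtains $\hat Z$. Every transmitted number is
rounded to a multiple of $2^{-J}$.

\subsection{LAP algorithm development}
For a pair $(r,X)$, let
$S(r,X)=\big(\sinh(\lambda\|r\|)\,r/\|r\|,\ \sinh(\lambda X)\big)$, with $0/0=0$.
Given an estimate $\hat W$ of the residual, all nodes follow, for unit time,
\begin{equation}\label{eq:move}
\dot\theta=Au,\qquad \dot A=AB,\qquad\text{where }~
(u,B)=-\alpha\,S(\hat W)/\|S(\hat W)\|.
\end{equation}
The error $e=\nabla-\sum_mG_m$ acts as a linear term in the objective, and it is
multiplied by $\beta$. Once per doubling of $\beta$, the server learns this error
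and moves it into
\[
\Omega(w)=\frac12\|w\|^2+\sum_i\Big(\frac p2+\ip{a_i}{w-\theta_i}
+\frac{\gamma_i}{2p}\ip{a_i}{w-\theta_i}^2\Big).
\]
It then raises $\gamma_i$ from $0$ to $1$. This completes the square, so that the
old error cannot slow down later iterations.

\begin{algorithm}[h]
\caption{LAP}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\theta=0$, $A=I$, $\beta=2^{-J}$, $\nabla=0$.
\FOR{epoch $i=1,\dots,3J/2$}
\STATE \emph{Refresh:} every worker uploads $\beta A^\top G_m$, which gives
$\nabla^{\rm new}\approx\sum_mG_m$.
\STATE Server sets $a_i=\beta(\nabla-\nabla^{\rm new})$, $\theta_i=\theta$,
$\gamma_i=0$, $\nabla\leftarrow\nabla^{\rm new}$. This leaves $W$ unchanged.
\FOR{$2T_0$ iterations, with epoch time $t$ running over $[0,2T_0]$}
\STATE Workers upload curvature samples. Server broadcasts $\hat W=(r,\hat Z-I)$.
\STATE All nodes follow \eqref{eq:move}. While $t\le T_0$, set
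$\gamma_i=(2^{Jt/T_0}-1)/(2^J-1)$. While $t\ge T_0$, let $\dot\beta=\beta\log2/T_0$.
\STATE Workers upload innovations by \eqref{eq:rule}. Server applies \eqref{eq:lap}.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\theta$.
\end{algorithmic}
\end{algorithm}

In the analysis, $e$ is held fixed during a move and jumps in line 8. We write
$\xi=\beta A^\top(e^{\rm new}-e^{\rm old})$ for the resulting jump of $r$. The
next lemma describes the effect of a move.

\begin{Lem}\label{lem:jac}
At a centered state, let $\cJ\Delta$ be the derivative of $W$ along
$\dot\theta=Au$, $\dot A=AB$, where $\Delta=(u,B)$ and $\beta,\Omega,e$ are
fixed. Then
\[
\ip{\Delta}{\cJ\Delta}\ge\|\Delta\|^2/(10\Gamma^2),\qquad
\|\cJ\Delta\|\le5\Gamma^2\|\Delta\| .
\]
Moreover, there are $q_m\ge0$ with $\sum_mq_m^2\le5\Gamma^2\|\Delta\|^2$ such
that, for all $v$,
\[
|\ip{v}{\beta A^\top\dot G_m}|\le q_m\|v\|_{Z_m},\qquad
\|\dot Z_m\|_*\le(\Gamma+1)\,q_m\sqrt{\tr Z_m}.
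\]
\end{Lem}

\noindent\textbf{Comparison with LAQ.} LAQ measures an innovation in the
Euclidean norm, and reuses a stale gradient when the innovation is small. LAP
measures it against the worker's own curvature, and lets a few sampled workers
stand in for the silent ones. The price is much heavier local computation.

\section{Convergence and communication analysis}
We use a Lyapunov function of the type found in robust interior-point methods \cite{cls}:
\[
\V(W)=\cosh(\lambda\|r\|)+\tr\cosh\big(\lambda(Z-I)\big).
\]
Let $n=p+1$. Note that $\V(W)\le2n$ implies $\|W\|_\infty\le1/(20\Gamma^2)$.

\begin{Lem}\label{lem:lyap}
Let $\V(W)\le2n$ and $\|\hat W-W\|_\infty\le\delta$, and let $\Delta$ be the pair
in \eqref{eq:move}. Suppose that $\ip\Delta d\ge\|\Delta\|^2/(10\Gamma^2)$,
$\|d\|\le5\Gamma^2\|\Delta\|$ and $\|b\|\le\alpha/(40\Gamma^2)$. Then
$\V(W+d+b)\le2n$.
\end{Lem}

With $h=\sum_mh_m$, the objective that the server is following is
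$\Psi(w)=\beta\big(h(w)+\ip ew\big)+\Omega(w)$. We measure an error by how much
it can change $\Psi$ at \emph{any} point:
\[
\cN(\xi)=\sup_w\frac{\ip{\xi}{A^{-1}(w-\theta)}}{\Psi(w)-\min\Psi+p}.
\]

\begin{Lem}\label{lem:width}
At a centered state, $\Psi(\theta)\le\min\Psi+4p$ and $\E\cN(g)\le\Gamma^2$.
Also $\cN(\xi)\le3\Gamma^2\|\xi\|$ for all $\xi$.
\end{Lem}

So an isotropic error of norm $\sqrt p$ obeys essentially the same bound as a
worst-case error of norm one. This is an analogue of the mean-width estimate for
isotropic convex bodies \cite{milman}.

\begin{Lem}\label{lem:sample}
At a centered state, $\|\hat W-W\|_\infty\le\delta$ except with probability
$1/(100T)$. After a move through centered states, $\E\cN(\pm\xi)\le\omega\Gamma^3$,
and $\|\xi\|\le\alpha/(80\Gamma^2)$ except with probability $1/(100T)$. The
expected number of uploads in such an iteration is $\tO(p)$.
\end{Lem}

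\begin{Thm}\label{thm:main}
Under Assumption~\ref{as}, with probability at least $0.9$, LAP outputs $\theta$
with $f(\theta)\le\min f+\varepsilon$ using
\[
\tO(\sqrt p)\text{ iterations},\qquad \tO(M+p^{3/2})\text{ uploads},\qquad
\tO(Mp+p^{5/2})\text{ bits},
\]
broadcasts included. Each upload has $O(\log(Mp/\varepsilon))$ bits per coordinate.
\end{Thm}

Randomness is needed only to save uploads. A threshold rule matches the bit count
of cutting planes with quadratically fewer iterations.

\begin{prop}\label{prop:det}
Under Assumption~\ref{as}, a deterministic variant of LAP reaches accuracy
$\varepsilon$ with $\tO(\sqrt p)$ iterations, $\tO(Mp)$ uploads and $\tO(Mp^2)$ bits.
\end{prop}

The terms $M$ and $Mp$ in Theorem~\ref{thm:main} are necessary up to logarithms,
by the argument of \cite{tl,ak}. Take $f_m=\frac12\|\theta-v_m\|^2$ with
$\|v_m\|\le1$, and $\varepsilon\le1/(100M)$. The output and the other inputs
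determine $v_m$ to within $1/7$, so each worker must convey $\Omega(p)$ bits. The
next statement serves only to calibrate the iteration count. We claim no priority
for it, and prove it for completeness.

\begin{prop}\label{prop:low}
Fix $c,\zeta>0$. For infinitely many $p$ and some $\varepsilon=1/\mathrm{poly}(p)$,
every randomized method that reaches accuracy $\varepsilon$ under
Assumption~\ref{as} with probability $2/3$ and at most $p^c$ bits needs
$\Omega(p^{1/2-\zeta})$ iterations, for any $M\ge2$.
\end{prop}

\section{Conclusions}
With at least $p^{3/2}$ workers, and polynomially many, there is essentially no
trade-off among iterations, uploads and bits in high-accuracy convex learning.
The result has limits. For $M<p^{3/2}$ we do not know whether the term $p^{5/2}$
can be lowered to $p^2$ in general. Proposition~\ref{prop:det} achieves this only
for polylogarithmic $M$. The smoothing is a nested integral whose computational
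cost we do not bound, and the hidden powers of the logarithm are large. The
theorems concern communication complexity, and we report no numerical tests.

\clearpage
\begin{center}{\large\bf Supplementary materials}\end{center}
\appendix

Besides Gaussian integration by parts and the Gaussian Poincar\'e inequality, we
use the following facts.
\begin{itemize}
\item[(F1)] For convex $Q$, the mean of $Q$ under a centered Gaussian is monotone
in the covariance. This follows from Jensen's inequality.
\item[(F2)] For convex $Q$ and a smooth Lipschitz vector-valued $U$,
$\E Q(U(g)-\E U)\le\E Q(\frac\pi2DU(g)g')$ \cite{pisier}.
\item[(F3)] Three matrix inequalities from \cite{tropp}. For symmetric $p\times p$
matrices, $\E\|\sum_ig_iT_i\|^2\le2(1+\log2p)\|\sum_iT_i^2\|$. For independent
$0\preceq X_i\preceq LI$, $\E\|\sum X_i\|\le2\|\sum\E X_i\|+L\log p$. For
independent centered matrices of size at most $p\times p$ with $\|X_i\|\le L$ and
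$\|\sum\E X_iX_i^\top\|,\|\sum\E X_i^\top X_i\|\le\nu$, Bernstein's inequality
gives $\Pr(\|\sum X_i\|\ge t)\le2p\exp\big(-\frac{t^2/2}{\nu+Lt/3}\big)$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:smooth}}
The construction commutes with linear changes of variables, so we work in
coordinates where $A=I$. In this section $F_0=h_m$ and $F_j=\cS_{\tau_j}F_{j-1}$.
By admissibility, all their Hessians lie between $\tau_1I$ and $\tau_JI$. By the
implicit function theorem, the maps below are smooth in the point and in the
metric, with derivatives of polynomial growth. So we may differentiate under
expectations.

For a function $F$ with Hessian $H$ at $x$, and a scale $\tau$, put
\[
R=(I+H/\tau)^{-1},\qquad K=HR=\tau(I-R).
\]
The matrix $K$ increases with $\tau$, and $K\preceq H$, $K\preceq\tau I$. At
$y=x+\nabla F(x)/\tau$, the envelope $\cE_\tau F$ has gradient $\nabla F(x)$ and
Hessian $K$. Differentiating once more,
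\begin{equation}\label{eq:chain}
\nabla^3\cE_\tau F(y)[d,B]=\nabla^3F(x)[Rd,RBR],\qquad
\|Rd\|_H^2=d^\top(K-K^2/\tau)d .
\end{equation}

\textbf{One step.} Let $F=F_{j-1}$, $F^+=F_j$ and $\tau=\tau_j$. For fixed $y$,
define random $X$ and $Y=\nabla F(X)$ by $X+Y/\tau=y+sg$. Below, $H,R,K$ refer to
$F$ at $X$, and $H^+,R^+,K^+$ refer to $F^+$ at $x=\E X$, all at scale $\tau$. By
\eqref{eq:S}, $\nabla F^+(x)=\E Y$ and $K^+=\E K$. Every $x$ arises from some $y$.
For $v=R^+d$, \eqref{eq:chain} gives the identity
\begin{equation}\label{eq:pyth}
\E\|Rd\|_H^2+\tau^{-1}\E\|(K-K^+)d\|^2=\|v\|_{H^+}^2 .
\end{equation}
Write $b=\|(K^+)^{1/2}B\|_F$, so that $\E\|K^{1/2}B\|_F^2=b^2$.

\textbf{1) Proof of \eqref{eq:a}.} We show that $F_j$, at scale $\tau=\tau_j$,
satisfies everywhere
\begin{align}
|\nabla^3F_j[v,RBR]|&\le s^{-1}\sqrt\tau\,\|v\|_H\|B\|_F,\label{eq:Q}\\
|\nabla^3F_j[v,RBR]|&\le 3js^{-1}\|v\|_H\|K^{1/2}B\|_F,\label{eq:P}
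\end{align}
where $H,R,K$ in these two displays are those of $F_j$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\nabla^3\cE_\tau F^+(y)[d,B]=s^{-1}\E\ip{Kd}{Bg}=s^{-1}\E\ip{(K-K^+)d}{Bg}.
\end{equation}
With \eqref{eq:pyth} this proves \eqref{eq:Q} for every $j$. For $j=1$ we have
$K\succeq\tau_1I/2$, so \eqref{eq:Q} implies \eqref{eq:P}.

Suppose that \eqref{eq:P} holds for $F_j$, and let $R',K'$ be its matrices at
scale $2\tau$. Then $R'=(I+N)R$ with $N=K'/(2\tau)$, and
\begin{equation}\label{eq:N}
0\preceq N\preceq I,\qquad \tau N^2\preceq K',\qquad K\preceq K'.
\end{equation}
Hence $R'BR'=R(B+B')R$ with $B'=NB+BN+NBN$, and
$\sqrt\tau\|B'\|_F\le3\|K'^{1/2}B\|_F$. Applying \eqref{eq:P} to $B$ and
\eqref{eq:Q} to $B'$ yields
\begin{equation}\label{eq:raise}
|\nabla^3F_j[v,R'BR']|\le3(j+1)s^{-1}\|v\|_H\|K'^{1/2}B\|_F .
\end{equation}
The next step averages $\nabla^3\cE_{2\tau}F_j$. By \eqref{eq:chain},
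Cauchy--Schwarz and \eqref{eq:pyth}, the bound \eqref{eq:raise} passes to
$F_{j+1}$ with the same constant. This is \eqref{eq:P} for $j+1$.

Finally, for $j=J$ take $R'=I$, $K'=H$ and $N=H/\tau_J$. Then \eqref{eq:N} still
holds, and so does \eqref{eq:raise}. Its constant is $3(J+1)/s\le30J^3$.

\textbf{2) Proof of \eqref{eq:b}.} Let $\psi_j$ be the derivative of $\nabla F_j$
at $t=0$ when the metric is $e^{tB}$, so that $\psi_0=0$. We show that
$|\ip v{\psi_j}|\le c_j\|v\|_H\|K^{1/2}B\|_F$ at scale $\tau_j$, where $c_0=0$ and
$c_j=c_{j-1}+(3j+2)s$. This suffices, since $c_J\le5J^2s=1$ and $K\preceq H$.

In the metric $e^{tB}$, the step reads $X+e^{2tB}Y/\tau=y+se^{tB}g$. Let $y$ move
with $\dot y=2B\,\E Y/\tau$. At $t=0$,
\[
\dot X+\dot Y/\tau=w:=sBg-2B(Y-\E Y)/\tau,\qquad \dot Y=H\dot X+\psi_{j-1}(X).
\]
So $\dot Y=Kw+R\psi_{j-1}$, and $\E\dot X=-\E\dot Y/\tau$ because $\E w=0$.
Differentiating $\E Y=\nabla F^+(\E X)$ gives $\psi_j(x)=(R^+)^{-1}\E\dot Y$. With
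$v=R^+d$, we obtain
\[
\ip v{\psi_j}=\E\ip{Rd}{\psi_{j-1}}+s\,\E\ip{Kd}{Bg}
-\frac2\tau\E\ip{(K-K^+)d}{B(Y-\E Y)} .
\]
The first term is at most $c_{j-1}\|v\|_{H^+}b$ in absolute value, by induction,
monotonicity of $K$ in $\tau$, and \eqref{eq:pyth}. The second is at most
$3js\|v\|_{H^+}b$, by \eqref{eq:ibp} and \eqref{eq:P}. The Poincar\'e inequality
gives $\E\|B(Y-\E Y)\|^2\le s^2\E\|BK\|_F^2\le s^2\tau b^2$. With
\eqref{eq:pyth}, the third term is therefore at most $2s\|v\|_{H^+}b$.

\textbf{3) Proof of \eqref{eq:c}.} We show that
$F_0(w)\ge F_0(x)+\ip{\nabla F_j(x)}{w-x}-js^2\tr K$, with $K$ that of $F_j$ at
scale $\tau_j$. For $j=0$ this is convexity. For the step, apply the case $j-1$ at
$X$ and take expectations. We have $\E F_0(X)\ge F_0(x)$, and the inherited error
is at most $(j-1)s^2\tr K^+$. The new error is
\[
\E\ip Y{X-x}=s\,\E\ip Yg-\E\|Y-\E Y\|^2/\tau\le s^2\tr K^+ .
\]
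Since $Js^2\le1$ and $K\preceq H$, \eqref{eq:c} follows. \qed

\section{Proof of Lemma~\ref{lem:jac}}
Let
\begin{equation}\label{eq:phi}
\phi(x)=\Omega(w)+\beta\ip ew+\beta\sum_mF_m(w;A)\qquad\text{at } w=\theta+Ax .
\end{equation}
This function satisfies \eqref{eq:a} and \eqref{eq:b}. Put $H=\nabla^2\phi(g)$.
Then $r=\E\nabla\phi(g)$ and $Z=\E H=\E[\nabla\phi(g)g^\top]$. For a random vector
$U$, write $[U]^2=\E\|U\|_H^2$. Let $b=\|Z^{1/2}B\|_F$. Integration by parts and
\eqref{eq:a} give
\[
[Bg]^2=b^2+\E\nabla^3\phi(g)[Bg,B]\le b^2+30J^3[Bg]\,b,
\qquad\text{hence}\quad[Bg]\le\Gamma b .
\]
Let $U=u+Bg$. As $I/2\preceq Z\preceq2I$, we get $[U]\le1.5\Gamma\|\Delta\|$ and
\begin{equation}\label{eq:coer}
\|\Delta\|^2\le2([U]+\Gamma b)^2+2b^2\le3\Gamma^2([U]^2+b^2).
\end{equation}
Along the move, $\nabla\phi(g)$ has derivative $B\nabla\phi(g)+HU+\psi_B(g)$. So
for $\Delta'=(u',B')$ and $U'=u'+B'g$,
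\begin{equation}\label{eq:bil}
\ip{\Delta'}{\cJ\Delta}=\ip{u'}{Br}+\tr(B'BZ)+\E\ip{U'}{HU}+\E\ip{U'}{\psi_B}.
\end{equation}
By \eqref{eq:b}, the last term is at most $[U']\,b$ in absolute value. This gives
$\|\cJ\Delta\|\le5\Gamma^2\|\Delta\|$. For $\Delta'=\Delta$, the right side is at
least $\frac12([U]^2+b^2)-\frac12\|r\|\|\Delta\|^2$. By \eqref{eq:coer} this is at
least $(\frac16-\frac1{20})\|\Delta\|^2/\Gamma^2$.

Now define $[\cdot]_m$ and $b_m$ from the summand $\beta F_m$ alone, and set
$q_m=[U]_m+b_m$. Then $\sum_mq_m^2\le2([U]^2+b^2)\le5\Gamma^2\|\Delta\|^2$. The
quantity $\ip v{\beta A^\top\dot G_m}$ consists of the last two terms of
\eqref{eq:bil} for this summand, with $U'=v$. It is thus at most $q_m\|v\|_{Z_m}$.
Taking $u'=0$ and $\|B'\|\le1$, and using $[B'g]_m\le\Gamma\sqrt{\tr Z_m}$, gives
the nuclear-norm bound. \qed

\section{Proof of Lemma~\ref{lem:lyap}}
The gradient of $\V$ is $\lambda S$. By H\"older's inequality for Schatten norms,
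$\|e^{tX}Ee^{(1-t)X}\|_F\le\|E\|\,\|e^X\|_F$ for symmetric $X$. So the derivative
of $\sinh$ at $X$ in direction $E$ has Frobenius norm at most
$\|E\|(\tr\cosh2X)^{1/2}$. The vector part of $S$ has a Jacobian of norm
$\lambda\cosh(\lambda\|r\|)$. Together,
\begin{equation}\label{eq:DS}
\|DS(W)[E]\|\le\sqrt2\,\lambda\|E\|_\infty\big(\sqrt n+\|S(W)\|\big).
\end{equation}
Let $W_t=W+t(d+b)$ and $S_t=S(W_t)$ for $t\in[0,1]$. Then
$\|W_t-\hat W\|_\infty\le2\delta$. Suppose that $\V(W_t)\ge2n$. Since
$\cosh\le1+|\sinh|$, we have $\|S_t\|\ge\sqrt n$. By \eqref{eq:DS} and
Gr\"onwall's inequality,
\[
\|S(\hat W)-S_t\|\le8\lambda\delta\|S_t\|=\|S_t\|/(200\Gamma^4).
\]
Also $\ip{S(\hat W)}d\le-\alpha\|S(\hat W)\|/(10\Gamma^2)$. Hence
\[
\frac d{dt}\V(W_t)=\lambda\ip{S_t}{d+b}
\le\frac{\lambda\alpha\|S_t\|}{\Gamma^2}\Big(-\frac{0.99}{10}+\frac1{40}+\frac1{40}\Big)<0 .
\]
So $\V(W_t)$ cannot rise above $2n$. \qed

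\section{Proof of Lemma~\ref{lem:width}}
Use the coordinates of \eqref{eq:phi}, in which $\theta$ is the origin. Summing
\eqref{eq:c} gives
\begin{equation}\label{eq:sub}
\Psi(w)\ge\Psi(x)+\ip{\nabla\phi(x)}{w-x}-\tr\nabla^2\phi(x)\qquad\text{for all }x,w.
\end{equation}
The function $\cN$ is nonnegative and sublinear, and it is finite because $\Psi$
is strongly convex. Let $\nu=\E\cN(g)$. For a unit vector $u$, (F1) gives
$\nu\ge\E\cN(\ip gu u)\ge\cN(u)/\sqrt{2\pi}$. Thus $\cN(\xi)\le2.6\nu\|\xi\|$.

Put $\sigma=1/(20\Gamma J)$ and $x=\sigma g+\sqrt{1-\sigma^2}\,g'$. Let $y(g)$ and
$H(g)$ be the averages of $\nabla\phi(x)$ and $\nabla^2\phi(x)$ over $g'$. Then
$\E y=r$, $\E H=Z$ and $Dy=\sigma H$.

We first show that $H$ concentrates. Write $\partial_iH=\sigma T_i$. The $T_i$ are
the slices of a symmetric tensor that satisfies \eqref{eq:a} with the matrix
$H(g)$. Hence
\[
\sum_i\|T_iv\|^2=\Big\|\sum_iv_iT_i\Big\|_F^2\le\Gamma^2\|H\|^2\|v\|^2 .
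\]
By (F2) and (F3),
$(\E\|H-Z\|^2)^{1/2}\le\frac\pi2\sigma J\Gamma(\E\|H\|^2)^{1/2}\le0.08\,(\E\|H\|^2)^{1/2}$.
Since $\|Z-I\|\le0.01$, this gives $(\E\|H-Z\|^2)^{1/2}\le0.1$.

Next, averaging \eqref{eq:sub} over $g'$ gives
$\ip yw\le\Psi(w)-\min\Psi+\sigma\ip yg+2\tr H$ for all $w$. By the Poincar\'e
inequality, $\E\|y-r\|^2\le\sigma^2p\,\E\|H\|^2$. It follows that
\[
\E\cN(y)\le1+\big(\sigma\E|\ip yg|+2\tr Z\big)/p\le3.3 .
\]

Now write $\sigma Zg=y-r+U$. Here $\E U=0$ and $DU=\sigma(Z-H)$. By (F2) and (F1),
$\E\cN(U)\le\frac\pi2\sigma\,\E\|H-Z\|\,\nu\le0.16\,\sigma\nu$. Also
$\cN(-r)\le2.6\nu/(10\Gamma^2)\le0.2\,\sigma\nu$. Therefore
\[
0.99\,\sigma\nu\le\E\cN(\sigma Zg)\le3.3+0.36\,\sigma\nu .
\]
So $\nu\le6/\sigma\le\Gamma^2$ and $\cN(-r)\le1.2$.

Finally, average \eqref{eq:sub} over $x=g$ and let $w$ minimize $\Psi$. This gives
$\Psi(0)-\min\Psi\le2\tr Z+p\,\cN(-r)\le4p$. \qed

\section{Proof of Lemma~\ref{lem:sample}}
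\textbf{Curvature.} Terms with $\pi_i'=1$ cause no sampling error. The other
centered terms have norm at most $\delta^2/\Gamma$ and total variance at most
$2\delta^2/\Gamma$. By Bernstein's inequality, the error exceeds $\delta/4$ with
probability at most $2pe^{-\Gamma/70}\le1/(100T)$. Rounding the uploads and the
broadcast adds at most $\delta/2$. The expected number of samples is at most
$2p\Gamma/\delta^2$.

\textbf{Innovations.} During a move, $A$ is multiplied by $e^{tB}$ with
$\|B\|\le\alpha$, and $\beta$ by at most $2^{1/T_0}$. So
$\sum_m\bar Z_m\preceq3I$. Integrating Lemma~\ref{lem:jac} and using
Cauchy--Schwarz gives $\ip v{\rho_m}^2\le2\|v\|_{\bar Z_m}^2\int_0^1q_m^2\,dt$.
Thus $\chi_m=\rho_m^\top\bar Z_m^{-1}\rho_m$ satisfies
\[
\sum_m\chi_m\le10\Gamma^2\alpha^2\le1,\qquad
\rho_m\rho_m^\top\preceq\chi_m\bar Z_m,\qquad\sum_m\|\rho_m\|\le\sqrt{3p}.
\]
The expected number of uploads is at most $\omega^{-2}+\sqrt{3p}/\omega=\tO(p)$.

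For workers with $0<\pi_m<1$, let $u_m=\rho_m/\pi_m$ if $m$ uploads, and $u_m=0$
otherwise. By \eqref{eq:rule}, $\|u_m\|\le\omega$ and
$\sum_m\E u_mu_m^\top\preceq3\omega^2I$. The error $\xi$ equals
$\xi'=\sum_m(u_m-\E u_m)$ plus a rounding error of norm at most $\omega$. By
Bernstein's inequality, $\|\xi'\|\le\Gamma\omega\sqrt p$ except with probability
$2pe^{-\Gamma/2}\le1/(100T)$. In that case $\|\xi\|\le\alpha/(80\Gamma^2)$.

Symmetrize $\xi'$, and replace the random signs by independent standard Gaussians
$\eta_m$ using Jensen's inequality. By (F1), (F3) and Lemma~\ref{lem:width},
\[
\E\cN(\pm\xi')\le\sqrt{2\pi}\,\E\cN\Big(\sum_m\eta_mu_m\Big)
\le\sqrt{2\pi}\,\Gamma^2\,\E\Big\|\sum_mu_mu_m^\top\Big\|^{1/2}\le3\Gamma^2J\omega .
\]
Rounding adds at most $3\Gamma^2\omega$, so $\E\cN(\pm\xi)\le\omega\Gamma^3$. \qed

\section{Proof of Theorem~\ref{thm:main}}
Let $z$ minimize $h$. Since $f\le h-\frac{M\mu}2\|\cdot\|^2\le f+\frac{M\mu}2$, we
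have $\|z\|^2\le2$ and $h(z)\le\min f+\varepsilon/4$. At the start, averaging
\eqref{eq:c} gives $\ip{G_m}w\le h_m(w)-h_m(0)+4p\le7p$ for unit $w$. As
$\beta=2^{-J}$, the initial state has $\V\le2n$, and so does the same state with $e=0$.

\textbf{1) The error terms.} There are at most $2T$ error vectors $\xi$: the
sampling errors, the rounding errors of the refreshes, and the initial value of
$\beta A^\top e$. The last two kinds have norm at most $\omega$. We regard the
initial one as added to the state with $e=0$. Using the state at which $\xi$ is
created, put
\[
\ell_\xi(w)=\ip\xi{A^{-1}(w-z)},\qquad \epsilon_\xi=\max\{\cN(\xi),\cN(-\xi)\}.
\]
An \emph{error combination} is a sum $\sum c_\xi\ell_\xi$ over the errors created
so far, with $|c_\xi|\le2$. Since $\beta$ at most doubles between refreshes, each
$\ip{a_i}{w-z}$ is an error combination. For the same reason, $\Psi=V+\Lambda$ up
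to a constant, where $\Lambda$ is an error combination and
\[
V(w)=\beta\big(h(w)-h(z)\big)+\frac12\|w\|^2+\sum_i\frac{\gamma_i}{2p}\ip{a_i}{w-\theta_i}^2 .
\]
The function $V$ is nonnegative and never decreases with time.

Stop the run if an exceptional event of Lemma~\ref{lem:sample} occurs, or if
$\sum\epsilon_\xi$ exceeds $1/(300J)$. We prove by induction on time that, until
then, the state is centered, $\V\le2n$ between iterations, and
\begin{equation}\label{eq:inv}
V(z)\le Jp,\qquad |\Lambda'(w)|\le\frac{V(w)+Jp}{24J}
\quad\text{for all $w$ and all error combinations }\Lambda'.
\end{equation}

\textbf{2) Maintaining \eqref{eq:inv}.} By \eqref{eq:inv},
$\frac12(V-Jp)\le V+\Lambda\le\frac12(3V+Jp)$. Hence
$\Psi-\min\Psi+p\le2(V+Jp)$. Using the definition of $\cN$ at $w$ and at $z$, a
new error satisfies $|\ell_\xi|\le6\epsilon_\xi(V+Jp)$. This bound persists
because $V$ never decreases. As $12\sum\epsilon_\xi\le1/(24J)$, the second part of
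\eqref{eq:inv} is preserved.

At a centered state, Lemma~\ref{lem:width} gives
$(V+\Lambda)(\theta)\le V(z)+4p$. Therefore
\begin{equation}\label{eq:loc}
V(\theta)\le11Jp,\qquad|\ip{a_i}{\theta-z}|\le p/2\quad\text{for all }i .
\end{equation}
At the $i$th refresh this gives $|\ip{a_i}{\theta_i-z}|\le p/2$. So
$V(z)\le1+\frac{3J}2\cdot\frac p8\le Jp$ for all values of the $\gamma_i$. It also
follows that $|\ip{a_i}{\theta-\theta_i}|\le p$ at every later centered state.

\textbf{3) Maintaining \eqref{eq:Om}.} Let
$L_i=1+2M2^{J/2}+\sum_{j\le i}\|a_j\|^2/p$. At the $i$th refresh $V$ is
nonnegative and $L_{i-1}$-smooth, so $V(w)\le2V(z)+L_{i-1}\|w-z\|^2$. Apply
\eqref{eq:inv} to $\ip{a_i}{w-z}$ on the sphere $\|w-z\|^2=Jp/L_{i-1}$. This gives
$\|a_i\|^2/p\le L_{i-1}/(36J)$. Hence
\[
L_i\le\big(1+\tfrac1{36J}\big)^{3J/2}L_0\le2L_0 .
\]
This proves \eqref{eq:Om}, and also $\|a_i\|^2\le2^J-1$.

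\textbf{4) The drift.} Let $\eta=J/T_0$. At a centered state, we bound the rate at
which $W$ changes because of $\gamma_i$ or $\beta$.

In the first half of an epoch, $\dot\gamma_i\le\eta\bar\gamma$, where
$\bar\gamma=\gamma_i+1/(2^J-1)\le2$. From $Z\preceq2I$, $\|A\|^2\le2$ and step 3,
we get $\bar\gamma\|A^\top a_i\|^2\le4p$. The rate is at most
\[
\frac{\eta\bar\gamma}p\Big(|\ip{a_i}{\theta-\theta_i}|\,\|A^\top a_i\|
+\|A^\top a_i\|^2\Big)\le\eta(3\sqrt p+4).
\]
In the second half, the rate is at most
$\eta\,\|(r-A^\top\nabla\Omega(\theta),\,Z-A^\top\nabla^2\Omega A)\|$. All
$\gamma_i$ now equal one, so $\Omega$ is a sum of squares of affine functions.
Hence
\[
\|A^\top\nabla\Omega(\theta)\|^2\le2\|Z\|\,\Omega(\theta)\le4(11Jp+3Jp).
\]
In both halves the rate is at most $10\eta\sqrt{Jp}\le\alpha/(80\Gamma^2)$.

\textbf{5) Staying centered.} An iteration starts with
$\|W\|_\infty\le1/(20\Gamma^2)$. While the state is centered, Lemma~\ref{lem:jac}
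and step 4 bound the speed of $W$ by $\delta$. By continuity, the state stays
centered during the whole move. The iteration changes $W$ by $d+b$, where
$d=\int_0^1\cJ\Delta\,dt$, and $b$ is the integrated drift plus $(\xi,0)$. These
satisfy the hypotheses of Lemma~\ref{lem:lyap}, so $\V\le2n$ again. This completes
the induction.

\textbf{6) Conclusion.} By Lemmas~\ref{lem:width} and \ref{lem:sample}, the
stopped sum $\sum\epsilon_\xi$ has mean at most $4T\omega\Gamma^3=4/\Gamma^2$. By
Markov's inequality and a union bound, the run is stopped with probability at most
$0.03$. Otherwise it ends with $\beta=2^{J/2}$, and \eqref{eq:loc} gives
\[
f(\theta)\le h(\theta)\le h(z)+11Jp\,2^{-J/2}\le\min f+\varepsilon .
\]
The refreshes use $3JM/2$ uploads. The other uploads number $\tO(pT)$ in
expectation, and they exceed $20$ times that bound with probability at most
$0.05$. All transmitted numbers have size $2^{O(J)}$; for $G_m$ this follows by
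summing its innovations. Each number therefore takes $O(J)$ bits. The $T$
broadcasts take $O(p^2J)$ bits each. Silence need not be free, since one flag per
worker and iteration adds only $MT$ bits. \qed

\section{Proof of Proposition~\ref{prop:det}}
Set every $\pi_m=1$, so that each $\xi$ has norm at most $\omega$. In place of
curvature sampling, keep a public matrix $\hat Z_m$, initially zero. In each
iteration, worker $m$ uploads every eigenpair of $Z_m-\hat Z_m$ whose eigenvalue
exceeds $\delta/(2M)$ in absolute value. These rank-one terms are added to
$\hat Z_m$. Then $\|Z_m-\hat Z_m\|\le\delta/M$, rounding included. The server
relays the uploads, and every node computes $\hat W$ from them. The run in the
proof of Theorem~\ref{thm:main} is now never stopped.

Each eigenpair lowers $\sum_m\|Z_m-\hat Z_m\|_*$ by at least $\delta/(4M)$. This
sum starts below $1$. By Lemma~\ref{lem:jac} and Cauchy--Schwarz, one iteration
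raises it by at most $(\Gamma+1)\Gamma\alpha\sqrt{10p}+2p/T_0\le\sqrt p$. So at
most $4M(T+1)\sqrt p/\delta=\tO(Mp)$ eigenpairs are uploaded. \qed

\section{Proof of Proposition~\ref{prop:low}}
The notation of this section is separate. Two workers alternately hold maps
$\pi_1,\dots,\pi_k:[n]\to[n]$, and any other workers hold the zero loss. A
randomized protocol that computes $\pi_k\circ\dots\circ\pi_1(1)$ in fewer than
$k-1$ rounds needs $\Omega(n/k)$ bits \cite{myz}; see also \cite{nw}. We encode
this task by homogeneous linear inequalities.

Fix integers $r,c'$, let $q$ be a large prime, and put $k=q^r$, $n=q^{c'}$. Assign
distinct polynomials $P_w$ over $\mathbb F_q$, of degree below a constant $D$, to
the words $w$ over $[n]$ of length at most $r+1$. Let $e(w)\in\mathbb R^{q^6}$ be
the normalized indicator of the graph of $P_w$ over $\mathbb F_{q^3}$. Distinct
words have inner product in $[0,\xi]$, where $\xi=D/q^3$.

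\textbf{Gadgets.} A gadget of height $j$ represents $q^j$ consecutive maps, with
composition $\pi$. It has a scalar variable $t$ and vector variables $x,y$. For
each word $u$ of length $r-j$ and $a\in[n]$, put $d(u,a)=t-\ip{e(ua)}x$ and
$d'(u,a)=t-\ip{e(ua)}y$, and require $d(u,a)\ge0$. At height zero, the owner of
$\pi$ also requires $d'(u,\pi(a))\le(1+2\xi)d(u,a)$.

At height $j\ge1$, split the maps into $q$ blocks, identified with the elements of
$\mathbb F_q$. For each block include $q$ copies of its gadget, also indexed by
$\mathbb F_q$. Given $u$ and any $a_0,\dots,a_q$, let $w=ua_0$, and let
$(t_i,x_i,y_i)$ belong to copy $P_w(i)$ of block $i$. Put
$I_i=\ip{e(wa_{i-1})}{x_i}$, $O_i=\ip{e(wa_i)}{y_i}$, $d=d(u,a_0)$,
$d'=d'(u,a_q)$ and $O_0=t-d$. Require
\[
I_i\ge O_{i-1}-2\xi d,\qquad t-d'\ge O_q-2\xi d',\qquad
\textstyle\sum_it_i\le qO_0+2Dd .
\]
These constraints do not depend on the maps, and we give them to worker 1.

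\textbf{Completeness.} The honest point of $(\bar u,\bar a)$ has $t=1$,
$x=e(\bar u\bar a)$ and $y=e(\bar u\,\pi(\bar a))$. In copy $P_{\bar u\bar a}(i)$
of block $i$, it is the honest point of the word $\bar u\bar a$ and the pointer
entering that block. It vanishes in all other copies. If $w=\bar u\bar a$, the
first and third constraints hold with equality. Otherwise $d\ge1-\xi$, all
$I_i,O_i$ lie in $[0,\xi]$, and $\sum t_i\le D$, so they hold again. For the second
constraint, either $d'=0$, or $d'\ge1-\xi$ and $O_q\le\xi$. The height-zero
constraint holds because $(1+2\xi)(1-\xi)\ge1$.

\textbf{Soundness.} We claim that every feasible point has
$d'(u,\pi(a))\le(1+\sigma_j)d(u,a)$ with $\sigma_j=O(q^{-2})$. Take the true
pointers as $a_i$, and let $\Sigma=\sum_i(t_i-I_i)$, a sum of nonnegative terms. By
induction, $O_i\ge I_i-\sigma_{j-1}(t_i-I_i)$. So $O_0-I_i$ and $O_0-O_q$ are at
most $\sigma_{j-1}\Sigma+2q\xi d$. The third constraint gives
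$\Sigma\le2Dd+q(\sigma_{j-1}\Sigma+2q\xi d)$, hence $\Sigma\le(4D+4)d$ for large
$q$. The second constraint then gives
$(1-2\xi)d'\le\big(1+(4D+4)\sigma_{j-1}+2q\xi\big)d$, which proves the claim.

\textbf{The losses.} At the top, where $u$ is empty, add $t\ge0$, $d(1)\le t/10$,
and $d'(a)+d'(a')\ge t/2$ for $a\ne a'$. At any strictly feasible point, the final
pointer is the only $a$ with $d'(a)\le t/5$. There are $p=\Theta(q^{2r+6})$
variables and $\mathrm{poly}(p)$ distinct constraints $\ip{v_l}\theta\ge0$.

Take the honest point of the pointer $1$, and add $q^{j-r}/20$ to every variable
$t$ at height $j$. All constraints then have slack $1/\mathrm{poly}(p)$. Hence the
logistic loss $\sum_l\log(1+e^{-\ip{v_l}\theta})$, with an inverse-polynomial ridge
term, has minimum below $0.1$, attained at a point of polynomial norm. Any point
with loss below $\log2$ is strictly feasible. After rescaling, Assumption~\ref{as}
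holds with $\varepsilon=1/\mathrm{poly}(p)$.

Worker 1 can simulate the server, using two rounds per iteration. For
$c'>c(2r+6)+r$, a method with $p^c$ bits therefore needs
$\Omega(k)=\Omega(p^{r/(2r+6)})$ iterations. Take $r$ large. \qed

\end{document}
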